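# Zigzag Inequalities: Tight LP Relaxations When Frustrated Cycles Pairwise Meet

Claude

*Autonomous unpublished manuscript*

## Abstract

For MAP inference in binary pairwise models, the triplet relaxation LP+TRI is tight if one variable lies on every frustrated cycle. We ask which constraints are needed if frustrated cycles are only required to meet in pairs. By a known structure theorem, the essential new case is a *projective* model, drawn in the projective plane so that its frustrated cycles are exactly its one-sided cycles. We introduce *zigzag inequalities*, each a sum of cycle inequalities corrected by singleton terms. Together with local consistency they are tight for every projective model, without auxiliary variables, and for integer potentials one zigzag inequality suffices. For graphs drawn in the projective plane with their odd cycles exactly the one-sided ones, we obtain a complete linear description of the stable set polytope in its original space, and a classification of the α-critical graphs. For arbitrary binary pairwise models with no two disjoint frustrated cycles, we prove tightness when zigzag inequalities on triplet marginals are added to consistency on clusters of five variables.

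## 1 Introduction

MAP inference asks for a configuration of highest score in a graphical model. A standard approach is to solve a linear program (LP) over an outer bound on the marginal polytope. The relaxation is *tight* if its value equals the highest score. For binary pairwise models, Weller, Rowland and Sontag (2016) proved that the triplet relaxation is tight whenever the model is *almost balanced*, meaning that one variable lies on all frustrated cycles.

Cycles can intersect pairwise without having a common vertex. What should replace TRI in that case? TRI itself already fails on the all-repulsive $K_4$. Nor can one always restore balance by conditioning on a few variables. Any two one-sided cycles in the projective plane meet, yet models drawn there can be arbitrarily many deletions from balanced (§3.2).

Our contributions are as follows.

- We introduce zigzag inequalities, which are valid for all binary pairwise models (Theorem 2). Each has an *order*, and order 1 gives the cycle inequalities.
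- We show that local consistency and zigzag inequalities are tight for every projective model (Theorem 4). In the original space, no bounded order suffices (Proposition 8).
- We classify the α-critical graphs that underlie these models (Theorem 6).
- Using clusters of five variables, we extend tightness to all models with no two disjoint frustrated cycles (Theorem 7).

### 1.1 Related Work

Weller (2016), building on Guenin (2001), characterized the sign patterns for which TRI is always tight. Our concern is with the missing constraints in a class where it is not.

The structure of graphs with no two disjoint odd cycles is due to Lovász, and the signed version appears in Slilaty (2007). Maximum weight stable sets in these graphs can be found in polynomial time (Artmann et al., 2017). For work on wider classes, see Fiorini et al. (2021), Choi et al. (2025) and Fiorini et al. (2026).

The closest work is by Conforti, Fiorini, Huynh and Weltge (2019), who gave a quadratic-size *extended* formulation of the stable set polytope for graphs with no two disjoint odd cycles. They remark that its facets "do not seem to allow a 'nice' combinatorial description in the original space". Corollary 5 supplies a description in the projective case. We use their correspondence between stable sets and dual circulations in §5, and their decomposition in §7.

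Lins (1981) proved a min-max theorem for one-sided cycles, which settles projective models with no external field. Randby (1997) classified the minimal projective embeddings of given face-width. Theorems 4 and 6 may be viewed as directed counterparts of these results.

Zigzags are the strands of Postnikov (2006). Cossarini (2020) used strands to discretize directed metrics, and sketched a sharp systolic inequality for the projective plane; the count $k(k-1)$ in Theorem 6 is of that kind. The lunes in §5 are analogues of the downstream wedges of Muller and Speyer (2017). In §4 we integrate against the Euler characteristic, as in Viro (1988).

## 2 Preliminaries

A model on a graph $G$ has score
$$f(x)=\sum_i\theta_ix_i+\sum_{ij\in E(G)}W_{ij}x_ix_j,\qquad x_i\in\{0,1\}.$$
Graphs may have parallel edges but no loops. An edge is *attractive* if $W_{ij}>0$ and *repulsive* if $W_{ij}<0$; edges of weight zero are omitted. A cycle is *frustrated* if it has an odd number of repulsive edges. A model with no frustrated cycle is *balanced*. Disjoint cycles are cycles with no common vertex.

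A *literal* is a function $x_i$ or $1-x_i$. Given pseudo-marginals $q$, the linear functional $\mathbb E_q$ sends $1$ to $1$, $x_i$ to $q_i$, and $x_ix_j$ to $q_{ij}$. A *local slack* is a literal, or a product of two literals whose variables are equal or adjacent. The local polytope LOC is defined by requiring $\mathbb E_q\ge0$ on all local slacks. It is tight for balanced models (Padberg, 1989).

The Sherali–Adams polytope $\mathbb L_r$ consists of consistent distributions on all sets of at most $r$ variables, so $\mathrm{TRI}=\mathbb L_3$. For $q\in\mathbb L_r$, the functional $\mathbb E_q$ extends to sums of functions of at most $r$ variables.

A model is *projective* if $G$ can be embedded in the projective plane so that a cycle is frustrated exactly when it is one-sided. Likewise, a graph embedded there is *odd-embedded* if a cycle is odd exactly when it is one-sided. Two closed curves in general position in the projective plane cross an odd number of times if and only if both are one-sided.

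Write $\alpha(H)$ for the largest size of a stable set of $H$. The graph is *critical* (α-critical) if deleting any edge increases $\alpha$. For $\lambda\in\{0,1\}^{V(H)}$, let
$$s_H(\lambda)=\sum_{v\in V(H)}\lambda_v-\sum_{uv\in E(H)}\lambda_u\lambda_v .$$
If both ends of an edge have value 1, changing one of them to 0 does not decrease $s_H$. Hence $\max s_H=\alpha(H)$.

## 3 Zigzag Inequalities: Definitions and Main Results

A *corner* of an embedded graph is an angle between consecutive edges at a vertex. A *zigzag* is a closed walk that turns alternately as far left and as far right as possible, ending when it is about to repeat itself. We identify a zigzag with its set of corners. The zigzags partition the corners, and together traverse every edge twice.

**Definition 1.** A *zigzag graph* is a connected odd-embedded graph, with at least one edge, in which every zigzag is an odd cycle. Its *order* is half the number of its zigzags.

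**Theorem 2** (Validity). *The order $k$ of a zigzag graph $H$ is an integer, and $\alpha(H)\le(|V(H)|-k)/2$.*

We may therefore substitute any Boolean functions of $x$ for the vertices of $H$ and obtain a valid inequality.

**Definition 3.** Let $H$ be a zigzag graph of order $k$, with each vertex $v$ labeled by a Boolean function $\lambda_v(x)$. The associated *zigzag inequality* is
$$\mathbb E_q\Big[\sum_{v\in V(H)}\lambda_v-\sum_{uv\in E(H)}\lambda_u\lambda_v\Big]\le\frac{|V(H)|-k}{2}.\tag{1}$$
Its *slack* is the function $(|V(H)|-k)/2-s_H(\lambda(x))$. The inequality is *pairwise* if all labels are literals and the two labels on each edge involve equal or adjacent variables of $G$. It is *on triplets* if each label and each edge product depends on at most three variables.

Let ZIG be the set of points of LOC that satisfy all pairwise zigzag inequalities.

**Theorem 4** (Projective models). *LP+ZIG is tight for every projective model. If the potentials are integers, then $(\max f)-f$ is a sum of local slacks, with repetition allowed, and the slack of at most one pairwise zigzag inequality.*

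**Corollary 5.** *The stable set polytope of an odd-embedded graph is described by $0\le q_i\le1$, the edge inequalities $q_i+q_j\le1$, and the pairwise zigzag inequalities with every $q_{ij}$ set to 0.*

**Theorem 6** (Critical graphs). *A connected odd-embedded graph $H$ with at least three vertices is critical if and only if it is a zigzag graph whose order $k$ satisfies*
$$|E(H)|-|V(H)|=k(k-1).$$
*In that case $\alpha(H)=(|V(H)|-k)/2$.*

**Theorem 7** (General models). *For every binary pairwise model with no two disjoint frustrated cycles, the relaxation given by $\mathbb L_5$ and the zigzag inequalities on triplets is tight.*

### 3.1 Relation to TRI

For a zigzag $Z$, let $N_Z$ count the edges of $Z$ whose two labels take equal values. Since $Z$ is odd, $N_Z\ge1$. For literal labels, $\mathbb E_qN_Z\ge1$ is a cycle inequality along a closed walk, and it holds on TRI. An edge $uv$ contributes $1-\lambda_u-\lambda_v+2\lambda_u\lambda_v$ to each of two zigzags. Multiplying (1) by 4 and rearranging therefore gives
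$$\sum_Z\big(\mathbb E_qN_Z-1\big)\ \ge\ \sum_{v\in V(H)}(\deg v-2)\big(1-2\,\mathbb E_q\lambda_v\big).\tag{2}$$
TRI makes the left side nonnegative. For projective models, all that it misses is the singleton correction on the right.

If a score is invariant under flipping all variables, then TRI has an optimum with every $q_i=\frac12$, and there the correction vanishes. Thus Theorem 4 recovers tightness of TRI for projective models with no external field, which is the fractional form of Lins's theorem.

### 3.2 Examples

The corners at a vertex of a zigzag graph belong to distinct zigzags. Hence the zigzag graphs of order 1 are the odd cycles.

For even $k\ge2$, draw $k$ lines in general position in the projective plane. Replace each crossing by a small 4-cycle, with one line segment attached at each of its vertices. This gives a cubic graph $H_k$ on $2k(k-1)$ vertices, with $H_2=K_4$.

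All faces of $H_k$ are even, and a cycle following one line has odd length $3(k-1)$, so $H_k$ is odd-embedded. A zigzag entering a 4-cycle leaves at the opposite vertex, and so follows a line. It closes after one tour, because it has then made an odd number of turns and left and right have been exchanged. Counting corners shows that there are $2k$ zigzags.

Since $|E|-|V|=k(k-1)$, Theorem 6 shows that $H_k$ is critical, with $|V|-2\alpha=k$. In particular, at least $k$ vertices must be deleted to make it bipartite.

**Proposition 8.** *For the model with score $s_{H_k}$, the relaxation given by LOC and all pairwise zigzag inequalities of order less than $k$ is not tight.*

## 4 Lifting to the Sphere: Zigzag Discs and Validity

In this Section, $H$ is a connected odd-embedded graph containing an odd cycle. All drawings are piecewise linear.

Lift $H$ to a connected graph $\tilde H$ on the sphere, and write $p\mapsto-p$ for the antipodal map. A closed walk lifts to a closed walk exactly when its length is even. So $\tilde H$ is bipartite, and each vertex of $H$ has one *black* and one *white* lift.

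The *successor* of an edge at a vertex is the next edge counterclockwise if the vertex is black, and clockwise if it is white. We direct each zigzag of $\tilde H$ so that it always leaves a vertex by the successor of the edge on which it arrived. The antipodal map exchanges colors and reverses orientation, so it preserves successors.

### 4.1 Zigzag Discs

Assume for the rest of §4 that $H$ is a zigzag graph. Each zigzag lifts to a single cycle $Z=-Z$.

Across each corner of $\tilde H$, draw an arc joining the midpoints of its two edges. These arcs enclose a closed disc around each vertex. Discs of the same color are disjoint, and discs of opposite colors meet only at midpoints. Let $\mathcal B$ and $\mathcal W$ be the unions of the black and white discs, with interiors $\mathcal B^\circ$ and $\mathcal W^\circ$. What remains of each face is an open *face region*.

The arcs at the corners of $Z$ form a directed simple closed curve $\gamma_Z$, which has black discs on its left and white discs on its right. Two such curves cross at each midpoint. Let $D_Z$ be the open disc to the left of $\gamma_Z$. The antipodal map preserves $\gamma_Z$ and its direction, so the open disc to its right is $-D_Z$.

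**Lemma 9** (Counting discs). *The order $k$ is an integer, and everywhere on the sphere*
$$\sum_Z\mathbf 1_{D_Z}=k+\mathbf 1_{\mathcal B^\circ}-\mathbf 1_{\mathcal W}.\tag{3}$$

*Proof.* Both sides increase by 1 when an arc is crossed from right to left. So, off the curves, they differ by a constant. For a point $p$ in a face region, each of the $2k$ discs contains exactly one of $p$ and $-p$. The common value of the left side on face regions is therefore $k$. At a point on the curves, both sides equal the smallest of their values on the surrounding regions. ∎

Let $\chi$ be the additive Euler characteristic, which gives an open cell of dimension $j$ the value $(-1)^j$. Points, open discs and closed discs have $\chi=1$, and $\chi$ extends linearly to combinations of indicator functions. We shall use the following standard fact.

(∗) If two open discs on the sphere have intersecting complements, then every component of their intersection is an open disc. Hence $\chi$ of the intersection counts its components.

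**Lemma 10** (Pairs of discs). *Summed over ordered pairs $Z\ne Z'$, the number of components of $D_Z\cap-D_{Z'}$ is $2k^2+2(|E(H)|-|V(H)|)$.*

*Proof.* Multiply (3) at $p$ by (3) at $-p$. Terms with $Z=Z'$ vanish, leaving
$$\sum_{Z\ne Z'}\mathbf 1_{D_Z\cap-D_{Z'}}=k^2+k(\mathbf 1_{\mathcal B^\circ}-\mathbf 1_{\mathcal W}+\mathbf 1_{\mathcal W^\circ}-\mathbf 1_{\mathcal B})-\mathbf 1_{\mathcal B^\circ}-\mathbf 1_{\mathcal W^\circ}+\mathbf 1_{\mathcal B\cap\mathcal W}.$$
Now apply $\chi$. The sphere has $\chi=2$, there are $|V(H)|$ discs of each color, and there are $2|E(H)|$ midpoints. Fact (∗) applies because any two curves $\gamma_Z,\gamma_{Z'}$ meet. ∎

### 4.2 Proof of Theorem 2

For a subset $U$ of the sphere, let $\delta(U)$ be the number of black vertices in $U$ minus the number of white vertices in $U$.

Given a stable set $S$ of $H$, let $X$ consist of the white lifts of $S$ and the black lifts of $V(H)\setminus S$. Then:

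- $\delta(X)=|V(H)|-2|S|$;
- $-X$ is the complement of $X$ in $V(\tilde H)$;
- every edge leaving $X$ has its black end in $X$, because $S$ is stable.

We must show that $\delta(X)\ge k$.

Mark the midpoints of the edges leaving $X$. Each face has an even number of marks. Join them in pairs by disjoint arcs in its face region, making antipodal choices in antipodal faces. We obtain disjoint simple closed curves, whose complementary regions are two-colored, with $X$ being the set of vertices in regions of one color.

The antipodal map exchanges the two colors, so the number of regions is even. The number of curves is one less, hence odd. Therefore some curve satisfies $C=-C$.

For each curve $C$, let $U_C$ be the open disc bounded by $C$ that contains the adjacent region of the color of $X$. Every edge crossed by $C$ has its black end in $U_C$ and its white end outside. The function $\sum_C\mathbf 1_{U_C}-\mathbf 1_X$ takes equal values at the two ends of every edge, so it is constant on vertices. Since the whole sphere has $\delta=0$,
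$$\delta(X)=\sum_C\delta(U_C).\tag{4}$$

Each open black disc and each closed white disc lies inside $U_C$ or is disjoint from it, according to the position of its vertex. Multiplying (3) by $\mathbf 1_{U_C}$ and applying $\chi$ gives
$$\delta(U_C)=\sum_Z\chi(U_C\cap D_Z)-k.\tag{5}$$
No $D_Z$ contains an antipodal pair. So if the complement of $U_C$ contains one, then (∗) applies to every term of (5). There are two cases.

1. **$C=-C$.** The complement of $U_C$ contains $C$, so (∗) applies. Choose $p\in C$ in a face region. Every $D_Z$ contains $p$ or $-p$, and therefore meets $U_C$. Hence $\delta(U_C)\ge2k-k=k$.

2. **$C\cap-C=\emptyset$.** The disc $U_{-C}$ is the antipodal image of the exterior of $U_C$, so $\delta(U_{-C})=\delta(U_C)$. Either $-C$ lies outside $U_C$, or $C$ lies outside $U_{-C}$. By symmetry assume the former, so that (∗) applies to $U_C$. A point of $C$ in a face region lies in $k$ discs $D_Z$, and each of these meets $U_C$. Hence $\delta(U_C)\ge0$.

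Case 1 occurs at least once, so (4) gives $\delta(X)\ge k$. ∎

## 5 Results on the Structure of Critical Graphs

Here $K$ denotes a connected, critical, odd-embedded graph with at least three vertices. It is simple, since a parallel edge could be deleted without changing $\alpha$. Put
$$\sigma=\tfrac12|V(K)|-\alpha(K).$$

### 5.1 A Directed Distance on Faces

The first Lemma is classical (see Berge, 1978). We include a proof for completeness.

**Lemma 11** (Edge weights). *The graph $K$ is not bipartite and has minimum degree at least 2. There are edge weights $0<c_e<1$ that sum to 1 at every vertex.*

*Proof.* We claim that no nonzero $z\in\mathbb R^{V(K)}$ satisfies $\sum_vz_v\le0$ and $z_u+z_v\ge0$ on all edges.

Suppose one does. For $\tau\ge0$, the set $\{z<-\tau\}$ is stable and its neighbors lie in $\{z>\tau\}$. Since
$$\int_0^\infty\big(|\{z>\tau\}|-|\{z<-\tau\}|\big)\,d\tau=\sum_vz_v\le0,$$
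some nonempty stable set $A$ has $|N(A)|\le|A|$. Take $A$ minimal. Hall's theorem gives a perfect matching between $A$ and $N(A)$.

Delete all other edges meeting $A\cup N(A)$. The resulting graph has stability number $|A|+\alpha(K-A-N(A))\le\alpha(K)$. By criticality, nothing was deleted. Then $K$ is a single edge, a contradiction.

The claim excludes a bipartition, by taking $z=\pm1$ on the two sides. It excludes a leaf $u$ with neighbor $v$, by taking $z=\mathbf 1_v-\mathbf 1_u$. By separation, it also puts the all-ones vector in the interior of the cone generated by the vectors $\mathbf 1_u+\mathbf 1_v$, $uv\in E(K)$. This gives positive weights, which are less than 1 because all degrees are at least 2. ∎

For $x\in\mathbb Z^{V(K)}$ and $y_{uv}=1-x_u-x_v$, these weights satisfy
$$\sum_{e\in E(K)}c_ey_e=\tfrac12|V(K)|-\sum_vx_v.\tag{6}$$

Lift $K$ to $\tilde K$ as in §4. Direct the dual of each edge $e$ so that the black end of $e$ is on its left, and give it length $c_e$. It runs from a face $t(e)$ to a face $h(e)$. We record three properties.

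- If $e'$ is the successor of $e$ at either end, then $h(e)=t(e')$. So the dual edges around a vertex form a closed directed walk of length 1.
- When $e$ is traversed from black to white, $h(e)$ lies on the left.
- The antipodal map preserves dual directions and lengths.

The dual is strongly connected; let $d$ be its directed distance. By planarity, its integer circulations are exactly the functions
$$y(e)=\omega(\text{black end of }e)-\omega(\text{white end of }e),\qquad\omega\in\mathbb Z^{V(\tilde K)}.$$
Such a circulation has length $\sum_{\text{black}}\omega-\sum_{\text{white}}\omega$, which is an integer.

**Lemma 12** (Distances to antipodes). *For every face $F$ and edge $e$ of $\tilde K$:*

*(i) $d(F,-F)\ge\sigma$;*

*(ii) $d(t(e),-h(e))\le\sigma-1+c_e$.*

*Proof.* (i) A directed walk $Q$ from $F$ to $-F$, followed by $-Q$, gives an antipodally symmetric circulation $y\ge0$. Let $\omega$ be as above. Symmetry makes $\omega(v)+\omega(-v)$ a constant $\kappa$. Let $x_v$ be the value of $\omega$ at the white lift of $v$. Then $y_{uv}=\kappa-x_u-x_v$ on $K$.

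The projection of $Q$ is one-sided, so $y$ has odd sum on any odd cycle of $K$. Thus $\kappa$ is odd, and after shifting $\omega$ we may take $\kappa=1$. The set $S=\{x\ge1\}$ is stable, and $y_{uv}\ge1-\mathbf 1_S(u)-\mathbf 1_S(v)$. By (6), the length of $Q$ is at least $\frac12|V(K)|-|S|\ge\sigma$.

(ii) Work in the projective plane. Let $x$ be the indicator of a stable set of $K-e$ of size $\alpha(K)+1$. Then $y_{uv}=1-x_u-x_v$ is a dual circulation, equal to $-1$ on $e$ and nonnegative elsewhere. By (6), its length is $\sigma-1$.

Decompose $y+\mathbf 1_e$ into directed cycles and a possibly trivial directed walk $Q$ from the tail of $e$ to its head. The total length is $\sigma-1+c_e<\sigma$, so by (i) all the cycles are two-sided. But $y$ has odd sum on each odd cycle of $K$. Hence $Q$, closed up by crossing $e$ backwards, is one-sided. Its lift starting at $t(e)$ therefore ends at $-h(e)$. ∎

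### 5.2 Lunes

For a face $o$ and an edge $e$ of $\tilde K$, define
$$m_o(e)=c_e+d(o,t(e))-d(o,h(e)).$$
This is nonnegative by the triangle inequality. It is an integer, being the length of an integer circulation. By telescoping, it sums to 1 over the edges at any vertex. Thus $m_o$ is the indicator of a perfect matching.

The *lune* of $e$ is the set of faces $\Lambda(e)=\{o:m_o(e)=1\}$. The lunes of the edges at any one vertex partition the faces of $\tilde K$.

**Lemma 13.** *The lune $\Lambda(e)$ contains $h(e)$ and $-t(e)$, and is connected in the undirected dual.*

*Proof.* We have $m_{h(e)}(e)\ge c_e>0$. Lemma 12 and antipodal symmetry give
$$m_{-t(e)}(e)\ge c_e+\sigma-(\sigma-1+c_e)=1.$$
If $o'$ lies on a shortest path from $o$ to $h(e)$, the triangle inequality gives $m_{o'}(e)\ge m_o(e)$. So such a path stays in the lune if it starts there. ∎

**Lemma 14** (Lunes are bounded by zigzags). *The graph $K$ is a zigzag graph. The boundary of $\Lambda(e)$ is a cycle, formed by following each of the two zigzags through $e$ from the midpoint of $e$ to the midpoint of $-e$.*

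*Proof.* Fix a vertex $v$ of $\tilde K$, with edges $e_1,\dots,e_r$ in successor order and indices modulo $r$. Put $F_i=h(e_i)=t(e_{i+1})$. By Lemma 13,
$$F_i\in\Lambda(e_i),\qquad-F_{i-1}\in\Lambda(e_i).\tag{7}$$
Each $\Lambda(e_i)$ is connected. So is its complement, since the other lunes are joined through the faces $F_j$. Hence the boundary of $\Lambda(e_i)$ is a cycle, and by (7) it passes through $v$ and $-v$.

Let $\Theta$ be the union of these $r$ cycles. It is a connected plane graph with $r$ faces, so Euler's formula gives $\sum_u(\deg_\Theta u-2)=2(r-2)$. By (7), both $v$ and $-v$ have degree $r$ in $\Theta$. All other vertices must therefore have degree 2. Thus $\Theta$ consists of $r$ internally disjoint paths from $v$ to $-v$. Let $P(v,e_i)$ be the one that starts with $e_i$.

We claim that $P(v,e_i)$ ends with $-e_{i-1}$. If $v$ is black, the path has $\Lambda(e_i)$ on its left throughout. Its last edge $-e_j$ is traversed from black to white, so has $-F_j\in\Lambda(e_{j+1})$ on its left. Hence $j=i-1$. If $v$ is white, use the right side instead.

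Now let $e=vu$. The boundary of $\Lambda(e)$ consists of $P(v,e)$ and the path starting with the successor of $e$ at $v$, which ends with $-e$. In cyclic order, this boundary therefore reads
$$v,\ e,\ u,\ Q_1,\ -v,\ -e,\ -u,\ Q_2,\ v\tag{8}$$
for disjoint paths $Q_1,Q_2$. Each has at least one edge, since $K$ has no loops.

Apply the same description at $u$. If $e'$ is the successor of $e$ at $u$, then $P(u,e')$ is the path from $u$ to $-u$ in (8) that avoids $e$. Consequently,

> $P(u,e')$ is obtained from $P(v,e)$ by removing the first edge $e$ and appending $-e$.

Let $v_0,v_1,\dots$ be the vertices of the zigzag that leaves $v=v_0$ along $e$, and let $\ell$ be the length of $P(v,e)$. Iterating the last statement shows that, for every $j$, the walk $v_j,\dots,v_{j+\ell}$ is a path and $v_{j+\ell}=-v_j$.

The zigzag thus has period $2\ell$. Any two of its positions lie in one of these paths, so it is a cycle. It projects to a one-sided, hence odd, cycle of $K$. Finally, $Q_1$ and the reverse of $Q_2$ are the portions of the two zigzags between $e$ and $-e$. ∎

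### 5.3 Counting Zigzags and Edges

**Lemma 15.** *The order $k$ of $K$ satisfies $k=|V(K)|-2\alpha(K)$.*

*Proof.* Let $L(Z)$ be the set of faces to the left of $Z$. By Lemma 9, every face lies in exactly $k$ of these sets.

Let $Z$ traverse $e$ from black to white, and let $Z'$ be the other zigzag through $e$. By Lemma 14, the boundary of $\Lambda(e)$, directed with the lune on its left, is half of $Z$ minus half of $Z'$. Add its antipodal image. Since the antipodal map reverses orientation, we find that $\mathbf 1_{\Lambda(e)}-\mathbf 1_{-\Lambda(e)}$ has oriented boundary $Z-Z'$.

So does $\mathbf 1_{L(Z)}-\mathbf 1_{L(Z')}$. The two functions therefore differ by a constant, which is zero because both change sign under the antipodal map. Thus
$$m_o(e)-m_{-o}(e)=\mathbf 1_{L(Z)}(o)-\mathbf 1_{L(Z')}(o).\tag{9}$$

Fix $o$, and for each face $F$ put
$$\psi(F)=|\{Z:o,F\in L(Z)\}|+d(o,F)-d(-o,F).$$
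When $F$ moves from $t(e)$ to $h(e)$, it enters $L(Z)$ and leaves $L(Z')$. The first term changes by the right side of (9), and the other two change by minus its left side. Hence $\psi$ is constant.

Comparing $F=o$ with $F=-o$ gives $k=2d(o,-o)\ge2\sigma$. Theorem 2 gives the reverse inequality. ∎

**Lemma 16.** *We have $|E(K)|-|V(K)|=k(k-1)$.*

*Proof.* Take distinct zigzags $Z,Z'$, and let $a$ be a crossing of $\gamma_Z$ and $\gamma_{Z'}$. By Lemma 14, their halves from $a$ to $-a$ have no crossing in between. So a crossing $b\ne\pm a$ lies in the half following $a$ on one curve exactly when it lies in the half preceding $a$ on the other. As this holds for all $a$ and $b$, the crossings occur in opposite cyclic orders on the two curves.

We claim that $D_Z\cap-D_{Z'}$ is connected. This is clear if there are two crossings, so suppose there are $N>2$. The curves divide the sphere into $N+2$ regions.

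Two consecutive crossings are joined by one arc of each curve, and these arcs form a directed closed curve. It bounds a region, because the remainder of the two curves is connected. Each of these $N$ regions lies to the left of both curves or to the right of both. Only two regions remain for $D_Z\cap-D_{Z'}$ and its antipodal image, which are disjoint and nonempty. This proves the claim.

Lemma 10 now gives $2k(2k-1)=2k^2+2(|E(K)|-|V(K)|)$. ∎

## 6 From Potentials to Odd-Embedded Graphs

The reduction of binary optimization to stable sets is standard (Ebenegger et al., 1984). We need a version that is unweighted and preserves the embedding.

**Lemma 17.** *For every projective model with integer potentials, there is an odd-embedded graph $H$ with literal labels $\lambda$ such that:*

*(i) the labels on each edge involve equal or adjacent variables;*

*(ii) $(\max f)-f(x)=\alpha(H)-s_H(\lambda(x))$ for all $x$.*

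*Proof.* Write $f$ as a constant minus a sum of *terms* with coefficient 1, allowing repetition. A repulsive edge contributes $|W_{ij}|$ terms $x_ix_j$. An attractive edge contributes $W_{ij}$ terms $(1-x_i)x_j$. The remaining terms are single literals; let $M$ be their number. Choose $T\ge2$ so that no variable occurs in more than $T$ terms.

*Construction.* Replace each variable $i$ by a cylindrical grid, drawn in a small disc, with $2T$ concentric rings of length $2T$. Label its two color classes $x_i$ and $1-x_i$.

Give each term involving $i$ its own *port*: a vertex of the outer ring labeled by the literal that occurs in the term. The ports can be placed in the cyclic order required by the embedding, since each consecutive pair of outer vertices offers both literals.

For a quadratic term, join its two ports along the corresponding edge of $G$. For a single literal, attach to its port a leaf labeled by the opposite literal. Then (i) holds, and
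$$s_H(\lambda(x))=2T^2|V(G)|+M-\#\{\text{terms true at }x\}=f(x)+\text{constant}.\tag{10}$$

*Embedding.* Along a cycle of $H$, the labels switch between negated and unnegated literals on every edge except copies of repulsive edges. So the length of the cycle has the parity of the number of those copies. Hence $H$ is odd-embedded.

*Optimum.* It remains to show that every stable set $S$ has $|S|\le s_H(\lambda(x))$ for some $x$. Suppose that $S$ has $2T^2-\Delta_i$ vertices in the grid of $i$. We shall choose $x_i$ so that at most $\Delta_i$ ports of this grid have a true label and lie outside $S$.

If no ring contains $T$ vertices of $S$, then $\Delta_i\ge2T$ and either value will do.

Otherwise $S$ meets some ring in an entire color class. Choose $x_i$ to make that class true. Consider a true port outside $S$, and number the vertices of its radial path $1,\dots,2T$, starting at the port. If $S$ contained $T$ of them, it would contain exactly the even ones, whose labels are false. This contradicts the pattern on the chosen ring. So this path contributes at least 1 to $\Delta_i$. Distinct ports have disjoint radial paths, as required.

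Each term true at $x$ has either a true port outside $S$ or its leaf outside $S$. So the number of true terms is at most $\sum_i\Delta_i$ plus the number of leaves outside $S$. By (10), $|S|\le s_H(\lambda(x))$. ∎

## 7 Assembling the Proofs of the Main Results

Given an odd-embedded graph $H$, delete edges for as long as $\alpha$ is unchanged. We obtain a critical spanning subgraph $H'$. By Lemma 11, each component with at least three vertices contains a one-sided cycle, so there is at most one such component $K$. The others are isolated vertices and single edges.

**Proof of Theorem 4.** For integer potentials, take $H$ and $\lambda$ from Lemma 17, and form $H'$. Then
$$(\max f)-f=\sum_{uv\text{ deleted}}\lambda_u\lambda_v+\sum_{v\text{ isolated}}(1-\lambda_v)+\sum_{uv\text{ a single edge}}(1-\lambda_u)(1-\lambda_v)+\big[\alpha(K)-s_K(\lambda)\big],$$
where the last term is absent if there is no $K$. The three sums consist of local slacks. By Lemmas 14 and 15, the last term is the slack of a pairwise zigzag inequality. Applying $\mathbb E_q$ gives $\mathbb E_qf\le\max f$ on ZIG.

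This inequality extends to rational potentials by scaling, and to real potentials by continuity. By Theorem 2, ZIG contains every configuration, so the relaxation is tight. ∎

**Proof of Corollary 5.** The listed inequalities are valid by Theorem 2. Conversely, given vertex weights $\theta$, make every edge so repulsive that $\max f$ is the maximum weight of a stable set. This model is projective. A point satisfying the listed inequalities lies in ZIG when extended by $q_{ij}=0$. Hence $\sum_i\theta_iq_i\le\max f$. ∎

**Proof of Theorem 6.** Necessity and the value of $\alpha$ are Lemmas 14–16.

Conversely, let $H$ be a zigzag graph of order $k$ with $|E|-|V|=k(k-1)$, and form $H'$. By Theorem 2, $|V(H')|-2\alpha(H')\ge k\ge1$. Isolated vertices contribute $-1$ to this quantity and single edges contribute 0. So $K$ exists, and by Lemma 15 its order $k'$ is at least $k$.

By Lemma 16, the cycle space of $K$ has dimension $k'(k'-1)+1$, which is at least that of $H$. Every edge of $H$ lies on a cycle, so any deletion would have lowered this dimension. Therefore $H'=H$. ∎

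**Proof of Proposition 8.** Let $\bar q$ be the average of the $N$ maximum stable sets of $H_k$. Let $q^\circ\in\mathrm{LOC}$ have $q^\circ_i=\frac12$ and $q^\circ_{ij}=0$. Take a pairwise zigzag inequality of order $k'<k$. By (1), its slack at $q^\circ$ is at least $-k'/2$. There are two cases.

1. The slack is positive at some maximum stable set. Since it is half-integral there, its value at $\bar q$ is at least $1/(2N)$.

2. The slack vanishes at every maximum stable set. We use the argument of Chvátal (1975). By criticality, for each edge $ij$ there are two maximum stable sets that differ by exchanging $i$ and $j$. So, where all $q_{ij}=0$, the slack equals $\beta(\alpha(H_k)-\sum_iq_i)$ for an integer $\beta$. At $q^\circ$ this is $-\beta k/2$. Since $-\beta k/2\ge-k'/2$, we have $\beta\le0$, and the slack at $q^\circ$ is nonnegative.

For a small $\epsilon>0$, depending only on $k$ and $N$, the point $(1-\epsilon)\bar q+\epsilon q^\circ$ therefore satisfies all these inequalities. Its score is $\alpha(H_k)+\epsilon k/2$. ∎

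For Theorem 7 we need the following decomposition.

**Theorem 18** (Conforti et al., 2019, Lemmas 11 and 17). *Let $G$ be a 2-connected graph with no two disjoint odd cycles, in which no set of at most three vertices meets all odd cycles. Then $G$ is an edge-disjoint union of a graph $G_0$ and bipartite graphs $T_1,\dots,T_r$, where each $T_j$ meets the other parts only in a set $S_j\subseteq V(G_0)$ of two or three vertices. Moreover, there are paths or subdivided claws $Y_j$, with leaf set $S_j$ and new inner vertices, such that each $T_j\cup Y_j$ is bipartite and $G_0\cup Y_1\cup\dots\cup Y_r$ can be odd-embedded.*

**Proof of Theorem 7.** Let $q$ be feasible. We must show that $\mathbb E_qf\le\max f$, and as before we may assume integer potentials.

*Conditioning.* Suppose that a score $g$ becomes balanced after deleting a set $S$ of at most three variables. Conditioning $q\in\mathbb L_5$ on $x_S$ leaves a point of LOC on the other variables. Tightness for balanced models gives
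$$\mathbb E_q\,g\le\mathbb E_q\Big[\max_{x'}g(x_S,x')\Big].\tag{11}$$

*Making all edges repulsive.* Subdivide each attractive edge, using
$$x_ix_j=\max_{w\in\{0,1\}}\big[(1-x_i-x_j)w+x_i+x_j-1\big].$$
The maximum is attained at the literal $w=1-x_i$. Extending $q$ by this substitution preserves feasibility and the expected score. So we may assume that all edges are repulsive and that $G$ has no two disjoint odd cycles.

If at most three vertices meet all odd cycles, (11) finishes the proof. Otherwise all odd cycles lie in one block, since pairwise intersecting odd cycles from several blocks would all pass through one cut vertex. The bipartite parts outside this block can be maximized out by (11), which changes only singleton potentials and a constant. We may now apply Theorem 18.

*Replacing the pieces.* Let $g_j(x_{S_j})$ be the score of $T_j$, maximized over its other variables. By (11), replacing each piece by $g_j$ does not decrease the expected score, and it preserves the maximum.

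Flip the variables in one color class of $T_j\cup Y_j$. The piece becomes attractive, so $g_j$ is supermodular in the resulting literals. If $|S_j|=2$, it is an attractive pairwise score in these literals.

If $|S_j|=3$, call the literals $\ell_1,\ell_2,\ell_3$. Complementing all three preserves supermodularity and negates the cubic coefficient $b$, so we may take $b\ge0$. The quadratic coefficients are nonnegative by supermodularity. Following Billionnet and Minoux (1985), write
$$b\,\ell_1\ell_2\ell_3=\max_{y_j\in\{0,1\}}b\,y_j(\ell_1+\ell_2+\ell_3-2),$$
where the maximum is attained at $y_j=\ell_1\ell_2\ell_3$.

Place $y_j$ at the center of the claw, and draw the new edges in a thin neighborhood of $Y_j$. After flipping $y_j$ if necessary, each new edge is repulsive exactly when the path of $Y_j$ that it follows is odd. We obtain a projective model $\hat f$ with integer potentials and $\max\hat f=\max f$.

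*The certificate.* Apply Theorem 4 to $\hat f$, and substitute $y_j=\ell_1\ell_2\ell_3$ into the resulting identity. Each local slack becomes a nonnegative function of at most three variables. The zigzag inequality becomes a zigzag inequality on triplets. All terms thus have nonnegative value under $\mathbb E_q$, and
$$\mathbb E_qf\le\mathbb E_q\,\hat f(x,y(x))\le\max\hat f=\max f.\qquad∎$$

## 8 Discussion

When all frustrated cycles share a variable, cycle inequalities suffice. For projective models they remain the building blocks, but they must be summed along the zigzags of an auxiliary graph and corrected by the singleton terms in (2).

Our results describe the constraints, and do not give a compact LP: the graph built in Lemma 17 grows with the magnitudes of the potentials. A direct separation routine would allow zigzag inequalities to be used as cutting planes in general models. We also leave open whether a fixed Sherali–Adams level implies all pairwise zigzag inequalities, and whether the clusters in Theorem 7 can be replaced by an explicit family of inequalities in the original space.
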